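\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title[]{A Short Proof of Regularity for \\Greedy Wasserstein Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Start with $m$ points and extend them to an infinite sequence, each time adding a point of $[0,1]$ that brings the empirical measure as close as possible to the Lebesgue measure in $W_2$. Steinerberger proved that the integrated counting error of such a sequence is at most $2n^{1/3}$ for infinitely many $n$. We give a short proof of a stronger statement: for every $n \geq 1$,
$$ \sup_{0 \leq x \leq 1} \left| \# \left\{1 \leq k \leq n: x_k \leq x\right\} - nx \right| \leq 2 \log n + 2m + 4.$$
The proof is one induction on averages over intervals with a fixed left endpoint. It needs no energy estimate and no interpolation inequality.
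\end{abstract}
\maketitle

\section{Introduction and Main Results}

\subsection{Motivation.}
Let $x_1, \dots, x_m$ be arbitrary real numbers, where $m \geq 0$. For each $n \geq m$, let $x_{n+1}$ be a point $z \in [0,1]$ that minimizes
$$ W_2\left( \frac{\delta_{x_1} + \dots + \delta_{x_n} + \delta_z}{n+1}, dx\right),$$
where $dx$ is the Lebesgue measure on $[0,1]$. Ties may be broken in any way. For example, starting from $1/2$ and always taking the smallest minimizer gives
$$ \frac12, \frac14, \frac56, \frac18, \frac{7}{10}, \frac{5}{12}, \frac{13}{14}, \dots$$
The rule looks only one step ahead, yet in experiments these sequences are as evenly distributed as the best classical ones \cite{clement, kritzinger, stein}. The aim of this note is to give an elementary reason for their regularity.

\subsection{Kritzinger sequences.}
We recall why the rule has a simple algebraic form, an observation of Steinerberger \cite[Theorem 1]{stein}. Optimal transport on the line is monotone, so for $y_1 \leq \dots \leq y_N$
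\begin{align*}
N^2 \cdot W_2\left( \frac1N \sum_{i=1}^N \delta_{y_i}, dx\right)^2 &= N^2 \sum_{i=1}^N \int_{(i-1)/N}^{i/N} (t-y_i)^2 \,dt \\
&= \frac{N^2}{3} + N \sum_{i=1}^N y_i^2 - \sum_{i=1}^N (2i-1) y_i.
\end{align*}
The last sum equals $\sum_{i,j} \max\{y_i, y_j\}$, which no longer refers to the ordering. Taking the points $x_1, \dots, x_n, z$ and dropping the terms without $z$, we see that the rule is to minimize
$$ F_n(z) = (n+1)z^2 - z - 2\sum_{k=1}^n \max\{z, x_k\}$$
over $[0,1]$. Kritzinger \cite{kritzinger} obtained this functional from the $L^2-$discrepancy. Following \cite{stein}, we call $(x_k)_{k=1}^\infty$ a \emph{Kritzinger sequence} with $m$ initial points.

\subsection{Regularity.}
The counting error of the first $n$ points is
$$ g_n(x) = \# \left\{1 \leq k \leq n: x_k \leq x\right\} - nx, \qquad 0 \leq x \leq 1.$$
Kritzinger showed that $\|g_n\|_{L^2} = \mathcal{O}(\sqrt n)$, the rate of random points. The main result of \cite{stein} goes below this rate for the antiderivative of $g_n$.

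\begin{thm}[Steinerberger {\cite[Theorem 2]{stein}}]
For any Kritzinger sequence, the inequality
\begin{equation} \label{eq:stein}
\max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) \,dy \right| \leq 2 n^{1/3}
\end{equation}
holds for infinitely many $n$.
\end{thm}

It turns out to be easier to bound $g_n$ itself.

\begin{theorem} \label{thm:main}
For any Kritzinger sequence with $m$ initial points and all $n \geq 1$,
$$ \sup_{0 \leq x \leq 1} |g_n(x)| \leq 2 \log n + 2m + 4.$$
In particular, \eqref{eq:stein} holds for all sufficiently large $n$.
\end{theorem}

Here $\log$ is the natural logarithm. By Schmidt's theorem \cite{schmidt}, every sequence in $[0,1]$ has $\sup |g_n| \geq c \log n$ infinitely often, for an absolute constant $c>0$. The order of growth in Theorem \ref{thm:main} is therefore optimal.

\subsection{An inequality for averages.}
We work with a slight modification of $g_n$, defined on the whole real line by
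$$ h_n(y) = \begin{cases} g_n(y) + \frac12 - y \quad &\mbox{if}~ 0 \leq y \leq 1,\\ 0 &\mbox{otherwise.} \end{cases}$$
The only lemma of the paper says that $h_n(x)$ cannot lie far below the average of $h_n$ over an interval that starts just to the left of $x$.

\begin{lemma}[Main Lemma]
For all $n \geq m$ and all real numbers $a < x \leq b$,
$$ \frac{1}{b-a} \int_a^b h_n(y) \,dy - h_n(x) \leq 2m + 1 + n(x-a) + \log \frac{b-a}{x-a}.$$
\end{lemma}

Since $h_n$ vanishes outside $[0,1]$, its average over a long interval is small, and length costs only a logarithm. This is how the lemma yields Theorem \ref{thm:main}.

\subsection{Related Results.}
The proof in \cite{stein} follows the energy $\|g_n\|_{L^2}^2$. It bounds the energy by $n/3 + \mathcal{O}(1)$, proves a cubic interpolation inequality, and deduces that the energy would become negative if \eqref{eq:stein} failed for all large $n$. We use none of these steps. Logarithmic growth of $\sup|g_n|$ was conjectured by Kritzinger \cite{kritzinger} and tested on a million points by Cl\'ement \cite{clement}. Related greedy sequences on the circle were studied by Brown and Steinerberger \cite{brown} and by Pausinger \cite{pausinger}.

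The closest work is that of Denkta\c{s} \cite{denktas}, who proves that greedy sequences for the second Bernoulli kernel on the circle have bounded potential, logarithmic energy and logarithmic counting error. His Theorem 7 bounds the gap between the negative potential and its chords. Its proof is an induction on $n$ that cuts an interval at the new point. We use the same device and claim no credit for it. He describes his estimate as the circle version of one for Kritzinger sequences (references 4 and 5 in \cite{denktas}). We have not seen those two works, so our comparison is with \cite{denktas}, and we claim no priority for the logarithmic order in Theorem \ref{thm:main}.

Our contribution is a simpler quantity on which to run the induction. In the chord estimate either endpoint may move, and the induction uses a weighted splitting identity and a square root majorant. Periodicity then bounds the potential. To reach the counting error, one also needs a bound on adjacent secant slopes, a chain of comparisons across scales and a count of points in short arcs \cite[Lemmas 9, 10 and 13]{denktas}. Here an average is compared directly with the value $h_n(x)$. Only one endpoint moves, the induction closes by $1 - t \leq \log(1/t)$, and the pointwise bound follows by substitution, with no separate treatment of the boundary. What the chord method gives in return is a constant bound on the potential, the analogue of the left-hand side of \eqref{eq:stein}, for which we obtain $\mathcal{O}(\log n)$.

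\section{Proofs}
We record three facts about $h_n$ in \S 2.1, prove the Main Lemma in \S 2.2 and deduce Theorem \ref{thm:main} in \S 2.3.

\subsection{Preparations.}
Both terms in the definition of $g_n$ lie in $[0,n]$, so
\begin{equation} \label{eq:trivial}
|h_n| \leq n + \tfrac12.
\end{equation}
Now let $n \geq m$ and $z = x_{n+1}$. The function $F_n$ is continuous and satisfies $F_n' = -2h_n$ at all but finitely many points of $[0,1]$. Thus $t \mapsto \int_0^t h_n$ attains its maximum over $[0,1]$ at $z$. It is constant on $(-\infty,0]$ and on $[1,\infty)$, so this is also its maximum over $\mathbb{R}$. In other words,
\begin{equation} \label{eq:greedy}
\int_a^z h_n(y)\,dy \geq 0 \geq \int_z^b h_n(y)\,dy \qquad \mbox{for all real}~ a \leq z \leq b.
\end{equation}
Finally, let $\lambda(y)$ be the point of $[0,1]$ nearest to $y$. Then $\lambda$ is nondecreasing and $1$-Lipschitz, and
\begin{equation} \label{eq:step}
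h_{n+1}(y) = h_n(y) + \mathbf{1}_{\{z \leq y\}} - \lambda(y) \qquad \mbox{for all}~ y \in \mathbb{R}.
\end{equation}

\subsection{Proof of the Main Lemma}
\begin{proof}
Fix $a < x$ and write
$$ A_n(b) = \frac{1}{b-a} \int_a^b h_n(y) \,dy - h_n(x).$$
We prove the bound for all $b \geq x$ at once, by induction on $n$. For $n = m$ it holds because \eqref{eq:trivial} gives $A_m(b) \leq 2m+1$.

Assume the bound for $n$ and let $z = x_{n+1}$. By \eqref{eq:step}, for every $y \geq a$,
\begin{equation} \label{eq:increment}
h_{n+1}(y) - h_{n+1}(x) \leq h_n(y) - h_n(x) + (x-a) + \mathbf{1}_{\{x < z \leq y\}}.
\end{equation}
We average this over $y \in [a,b]$. If $z \notin (x,b]$, the indicator vanishes. Then $A_{n+1}(b) \leq A_n(b) + (x-a)$, and the induction hypothesis at $b$ gives the claim.

If $z \in (x,b]$, we move the right endpoint from $b$ to $z$. By \eqref{eq:greedy},
$$ \frac{1}{b-a} \int_a^b h_n(y)\,dy \leq \frac{1}{b-a} \int_a^z h_n(y)\,dy \leq \frac{1}{z-a} \int_a^z h_n(y)\,dy,$$
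that is, $A_n(b) \leq A_n(z)$. The indicator in \eqref{eq:increment} has average
$$ \frac{b-z}{b-a} = 1 - \frac{z-a}{b-a} \leq \log \frac{b-a}{z-a}.$$
The induction hypothesis at $z$ now gives
\begin{align*}
A_{n+1}(b) &\leq A_n(z) + (x-a) + \log \frac{b-a}{z-a} \\
&\leq 2m+1 + (n+1)(x-a) + \log \frac{b-a}{x-a}. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $|g_n| \leq n$, we may assume $n \geq m$. Let $x \in [0,1]$ and apply the Main Lemma with $a = x - 1/n$ and $b = a + n$. As $h_n$ vanishes outside $[0,1]$, the bound \eqref{eq:trivial} shows that its average over $[a,b]$ is at least $-(n+1/2)/n \geq -3/2$. Hence
$$ -\tfrac32 - h_n(x) \leq 2m + 2 + 2\log n,$$
and so
$$ -g_n(x) \leq \tfrac12 - h_n(x) \leq 2 \log n + 2m + 4.$$

The reflection $y \mapsto 1-y$ preserves $W_2$ and $dx$, so $(1-x_k)_{k=1}^\infty$ is also a Kritzinger sequence with $m$ initial points. For this sequence, the inequality just proved reads, at the point $1-x$,
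$$ \# \left\{1 \leq k \leq n: x_k < x\right\} - nx \leq 2 \log n + 2m + 4.$$
Taking limits from the right gives the same upper bound for $g_n$ on $[0,1)$, while $g_n(1) \leq 0$. This proves the first assertion. Consequently,
$$ \max_{0 \leq x \leq 1} \left| \int_0^x g_n(y) \,dy \right| \leq 2 \log n + 2m + 4 \leq 2n^{1/3}$$
for all sufficiently large $n$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{brown} L. Brown and S. Steinerberger, Positive-definite functions, exponential sums and the greedy algorithm: a curious phenomenon, Journal of Complexity 61 (2020), 101485.

\bibitem{clement} F. Cl\'ement, Outperforming the best 1D low-discrepancy constructions with a greedy algorithm, arXiv:2406.18132 (2024).

\bibitem{denktas} K. B. Denkta\c{s}, Logarithmic growth of Bernoulli energy for greedy sequences on the circle, arXiv:2612.03754 (2026).

\bibitem{kritzinger} R. Kritzinger, Uniformly distributed sequences generated by a greedy minimization of the $L_2$ discrepancy, Moscow Journal of Combinatorics and Number Theory 11 (2022), no. 3; arXiv:2109.06298.

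\bibitem{pausinger} F. Pausinger, Greedy energy minimization can count in binary: point charges and the van der Corput sequence, Annali di Matematica Pura ed Applicata 200 (2021), 165--186.

\bibitem{schmidt} W. M. Schmidt, Irregularities of distribution VII, Acta Arithmetica 21 (1972), 45--50.

\bibitem{stein} S. Steinerberger, On combinatorial properties of greedy Wasserstein minimization, Journal of Mathematical Analysis and Applications 532 (2024), 127940; arXiv:2207.08043.

\end{thebibliography}

\end{document}
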